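# The price of combining longitudinal models without a correct covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Yang (2012) bound the cumulative Mahalanobis risk of a combination of $K$ longitudinal models by a quantity that includes the error of the candidates' covariance estimates. We characterize the bounds that hold without this term and have the form $C\times(\text{best candidate's risk})+D\log K$. Errors are Gaussian, and the candidates lie within a bounded Mahalanobis distance of the truth. The covariance matrices may differ between subjects, and each is known to within a factor $\kappa$. Up to factors depending only on the distance bound, the smallest possible $D$ is $\kappa^{1/4}$ with one visit per subject, $\kappa^{3/4}$ with two, and $\kappa$ with three or more. We also find the whole trade-off between $C$ and $D$, which disappears from four visits on. In mixed models with subject-specific variance components, the same results hold with the number of random effects in place of the number of visits.

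**Keywords:** Adaptive regression by mixing; Heteroscedasticity; Longitudinal data; Minimax lower bound; Oracle inequality; Working covariance

## 1 Introduction

In many longitudinal studies the mean is the object of interest and the covariance is a nuisance. The covariance is hard to model, partly because it can change from one subject to the next (see, e.g., Daniels and Zhao, 2003). Since Liang and Zeger (1986), it has been standard to ask that a method for the mean remain valid when its working covariance is wrong.

Liu and Yang (2012) extend adaptive regression by mixing (ARM; Yang, 2001) to longitudinal data. Their Theorem 2 compares the combined estimator with the best of $K$ candidates, measuring the error for each subject in the metric of that subject's true covariance. They regard the bound as having the right order, with room for a better multiplicative constant. However, the bound charges each candidate for its covariance error. If every covariance model is wrong, this charge can grow linearly in the number of subjects even when one mean model is exact. We ask what can be guaranteed once the charge is removed.

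The order $\log K$ of the price of combining is classical for homoscedastic regression (Tsybakov, 2003). Dalalyan and Salmon (2012) allow heteroscedastic noise under Euclidean loss, given an unbiased estimate of its covariance. Wei and Yang (2012) use nonquadratic losses to make combining robust. The difficulty in our problem is that the loss itself depends on an unknown matrix for which there is only one observation.

The closest results concern a common mean of observations with different unknown variances (Chierichetti *et al.*, 2014; Pensia *et al.*, 2022; Devroye *et al.*, 2023). For scalar data, Liang and Yuan (2020) and Compton and Valiant (2024) show that about $m^{1/4}$ precise observations among $m$ are necessary and sufficient for bounded error, up to logarithms. Our scalar exponent $1/4$ has the same origin. With spherical covariances, extra dimensions make that problem easier (Compton and Valiant, 2024). When a given fraction of the covariances is bounded and the loss is Euclidean, Diakonikolas *et al.* (2025) find that dimension adds only the usual parametric term, up to logarithms. Under Mahalanobis loss, we find that dimension changes the exponent.

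This paper has two aims. The first is a lower bound for all combining procedures, under Gaussian errors and the two boundedness conditions of Liu and Yang, with covariances free to vary between subjects. The second is a procedure that matches it when the constants in those conditions are known. To our knowledge, the exponents in dimension two and higher, the trade-off in $\kappa$ between the leading constant and the remainder, and the matching bounds for $K$ candidates are new.

Section 2 states the problem. Section 3 gives the lower bound, and Section 4 the procedure and its risk bounds. Section 5 contains examples and Section 6 some closing remarks. Proofs are in the appendix.

## 2 Problem setup

For subjects $i=1,\dots,m$, let

$$Y_i=\mu_i+e_i,\qquad \mu_i=f(X_i)\in\mathbb R^{n_i},\qquad e_i\sim N(0,V_i).$$

We condition on the predictors, given which the errors are independent. The function $f$ and the positive definite matrices $V_i$ are unknown. Write $\|a\|_V^2=a^TV^{-1}a$, and $|a|$ for the Euclidean norm. Matrix inequalities refer to the positive semidefinite order.

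Before $Y_i$ is seen, each of $K\ge2$ candidates supplies a forecast $\mu_{k,i}$ and a covariance estimate $\widehat V_{k,i}$, computed from the predictors and the earlier subjects. A *combining procedure* is any rule, possibly randomized, that produces $\widehat\mu_i$ from the same information. The cumulative risks are

$$R(\widehat\mu)=\sum_{i=1}^mE\|\widehat\mu_i-\mu_i\|_{V_i}^2,\qquad R_k=\sum_{i=1}^mE\|\mu_{k,i}-\mu_i\|_{V_i}^2.$$

The first two conditions are those of Liu and Yang (2012). Here $\tau>0$ and $0<\eta_1\le1\le\eta_2$.

**Condition 1:** *Almost surely, $\|\mu_{k,i}-\mu_i\|_{V_i}^2\le\tau$ for all $k$ and $i$.*

**Condition 2:** *Almost surely, $\eta_1V_i\le\widehat V_{k,i}\le\eta_2V_i$ for all $k$ and $i$.*

Put $\kappa=\eta_2/\eta_1$ and $\sigma=\kappa^{1/2}$. A third condition records any known structure.

**Condition 3:** *After a known invertible linear transformation of $Y_i$, its covariance is block diagonal, with a known partition into blocks of size at most $q$.*

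Condition 3 is no restriction when $q=n^*=\max_i n_i$. In a mixed model, $q$ can be the number of random effects (Section 5.1).

Under Conditions 1 and 2, Theorem 2 of Liu and Yang gives

$$R(\mathrm{ARM})\le\{(2+\xi)n^*+2.5\tau\}\Big[2\log K+\min_k\Big\{\frac{R_k}{\eta_1}+\sum_iEL(\widehat V_{k,i},V_i)\Big\}\Big],\tag{1}$$

where $\xi=\max(\eta_2-1,1-\eta_1)$ and $L(\widehat V,V)=\operatorname{tr}(V\widehat V^{-1}-I)-\log\det(V\widehat V^{-1})$. We study bounds of the form

$$R(\widehat\mu)\le C\min_kR_k+D\log K.\tag{2}$$

Fix $q,\tau,\eta_1,\eta_2$ and $K$. A pair $(C,D)$ of positive numbers is *attainable* if, for every $m$, some procedure satisfies (2) in every problem obeying Conditions 1–3.

## 3 A lower bound for all combining procedures

Define $D_q$ and $C_q(D)$ by the following table.

| $q$ | $D_q$ | $C_q(D)$ |
|---|---|---|
| $1$ | $\kappa^{1/4}$ | $1+\kappa^{1/2}/D$ |
| $2$ | $\kappa^{3/4}$ | $\kappa^{1/2}+\kappa^{3/2}/D$ |
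| $3$ | $\kappa$ | $\kappa/\log(2+\min\{D/\kappa,\kappa^{1/2}\})$ |
| $\ge4$ | $\kappa$ | $\kappa$ |

**Theorem 1** *There is an absolute constant $c>0$ such that, for all $q\ge1$, $\tau>0$, $\kappa\ge1$ and $K\ge2$, every attainable pair satisfies*

$$D\ge cD_q\qquad\text{and}\qquad C\ge cC_q(D).$$

*This remains true if the candidates are nonrandom and share one working covariance. The bound on $D$ holds even if (2) is required only when some candidate has the exact mean.*

The construction uses subjects whose error is small in one random direction and large in all others. They carry much weight in the loss. After averaging over the direction, their errors have exactly the distribution of a mixture of spherical Gaussians. For $q\ge2$ and large $\kappa$, few components of that mixture have small variance, so these subjects reveal little about the mean.

We suppress the remaining information in two ways. We cover the small-variance components with subjects whose errors are elongated along the direction in which the candidates disagree. We can also cancel components with spherical subjects whose means point the opposite way. Cancelling increases the best candidate's risk, and balancing the two devices produces the trade-off.

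## 4 Combining at the optimal price

### 4.1 The algorithm

Let $q\le3$. For $0<\alpha\le1\le r$, put $\beta=\alpha^2/r$ and

$$\rho(x)=\alpha\log(1+|x|^2/r^2)+\beta|x|.\tag{3}$$

The logarithmic term responds strongly to precise subjects. The linear term offsets the fluctuations that imprecise subjects cause in the logarithmic term. This pairing is a smooth analogue of the hybrids of modal and median estimators in the common-mean literature cited above.

Let $T=1+12\tau$, and let $\lambda>0$ be the constant in Lemma 4, which depends only on $\tau$. Start with $W_{k,1}=1/K$, and process subject $i$ as follows.

1. Output $\widehat\mu_i=\sum_kW_{k,i}\mu_{k,i}$.

2. Pass to the coordinates of Condition 3. For each block, let $\Sigma_0$ be the corresponding diagonal block of $\widehat V_{1,i}/\eta_2$.

3. Consider the pairwise differences of the forecasts within the block. Among them, choose a basis $\delta_1,\delta_2,\dots$ of their span that has maximal volume. Set $\Sigma=(\Sigma_0+\sum_l\delta_l\delta_l^T)/T$.

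4. After observing $Y_i$, compute the discrepancy
$$Q_{k,i}=\lambda\sum_{\text{blocks}}\rho\{\Sigma^{-1/2}(Y_i-\mu_{k,i})_{\text{block}}\}.$$

5. Set $W_{k,i+1}\propto W_{k,i}\exp(-Q_{k,i})$.

For $q\ge4$, replace Steps 2–4 by

$$Q_{k,i}=\tfrac{\eta_1}{8}\,\|Y_i-\mu_{k,i}\|^2_{\widehat V_{1,i}}.\tag{4}$$

### 4.2 Theoretical results for the algorithm

**Theorem 2** *Assume Conditions 1–3 and let $D\ge D_q$. If $q\le3$, take $\alpha=\max(\sigma^{-1},\sigma^{q-1}/D)$, with $r=1$ for $q\le2$ and $r=\alpha\sigma$ for $q=3$. Then, for every $m$,*

$$R(\widehat\mu)\le c_\tau\Big\{C_q(D)\min_kR_k+D\log K\Big\},$$

*where $c_\tau$ depends only on $\tau$.*

Theorems 1 and 2 determine the attainable pairs up to a factor depending on $\tau$. For $q\le3$ and large $\kappa$, no procedure attains the best orders of $C$ and $D$ together. For example, with $q=2$ the optimal pairs run from $(\kappa^{3/4},\kappa^{3/4})$ to $(\kappa^{1/2},\kappa)$. For $q\ge4$, no finite $D$ improves the order of $C$.

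When one mean model is exact, we also obtain the minimax risk at each sample size.

**Theorem 3** *Let $n_i=n$ for all $i$, with unstructured covariances, and let $m\ge\log_2K$. Let $\mathcal R$ be the minimax value of $R(\widehat\mu)$ over problems that satisfy Conditions 1 and 2 and have $\min_kR_k=0$. With $H=\min(m/\log_2K,\kappa)$,*

$$\mathcal R\asymp\min\{H,\ \kappa^{(n-1)/2}H^{1/4}\}\log K.$$

*If Condition 2 is dropped, then $\mathcal R\asymp m^{1/4}(\log K)^{3/4}$ for $n=1$, and $\mathcal R\asymp m$ for every $n\ge2$. The implied constants depend only on $\tau$.*

The last statement separates longitudinal from cross-sectional data. Suppose Condition 1 holds and one candidate is exact. With one visit per subject, the average risk can tend to zero with no further information on the variances. With two visits, no procedure can guarantee this.

## 5 Examples

### 5.1 Mixed-effect models

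Suppose $V_i=Z_iG_iZ_i^T+v_iI$, where $Z_i$ is a known $n_i\times q$ matrix of rank $q$, and $G_i\ge0$ and $v_i>0$ are unknown and subject-specific. Choose an orthonormal basis whose first $q$ vectors span the columns of $Z_i$. Then $V_i$ has one block of size $q$ and otherwise blocks of size one, so Theorem 2 applies.

Conversely, take $v_i=1$. The first block can then be any matrix between $I$ and $\kappa I$. These are the only matrices used in the proof of Theorem 1, so the lower bound holds within the mixed model for any such $Z_i$.

Under Conditions 1 and 2, the optimal remainder valid for all $m$ therefore has order $\kappa^{1/4}\log K$ for a random intercept. It has order $\kappa^{3/4}\log K$ for a random intercept and slope, and $\kappa\log K$ for three or more random effects. The number of visits plays no role.

### 5.2 What Gaussian weights can achieve

*The factor $n^*$ in (1) can be removed.* Liu and Yang bound the cumulative Kullback–Leibler risk of the ARM mixture density by half the square bracket in (1). For one subject, put $x=\|\widehat\mu_i-\mu_i\|_{V_i}^2\le\tau$. Project the true and mixture distributions on $V_i^{-1}(\widehat\mu_i-\mu_i)$. The projected means differ by $x$, and the variances are $x$ and at most $(\eta_2+\tau)x$.

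The scalar case of their Lemma 1, due to Yang (2004), states that $\int(\sqrt p-\sqrt{p'})^2\ge\delta^2/(2v+2v'+\delta^2)$ for densities with mean difference $\delta$ and variances $v,v'$. The divergence is therefore at least $x/(2+2\eta_2+3\tau)$. Thus the first factor in (1) can be replaced by $1+\eta_2+1.5\tau$. Dimension enters the constants only when the covariance term is removed.

*ARM needs the covariance term.* Let $Y_i\sim N(0,1)$, with candidates $N(0,4)$ and $N(1/2,1)$. Their divergences from the truth are $\log2-3/8$ and $1/8$. The second is smaller, so its likelihood weight tends to one. Hence $R(\mathrm{ARM})/m\to1/4$, although $R_1=0$.

*Tempering Gaussian weights does not give the optimal order.* Take $n_i=1$ and two candidates $\pm\epsilon$, one of them exact, with a common constant working variance and $4\epsilon^2\le\min(\tau,1)$. Let $V_i=\kappa$ for odd $i$ and $V_i=1$ for even $i$. The difference of the two residual sums of squares is a multiple of $\sum_{l<i}Y_l$. For $i\le\kappa/\epsilon^2$, the mean of this statistic is within $\sqrt2$ standard deviations of zero. A rule based only on it loses at least a constant times $\epsilon^2$ on each such even subject, on average over the true sign. It therefore needs $D$ of order $\kappa$, whereas $\kappa^{1/4}$ is attainable.

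## 6 Concluding remarks

The covariance term in the bound of Liu and Yang can be removed, at a price governed by $\kappa$ and the size of the largest unstructured covariance block. The optimal order of the remainder stops changing at size three, and that of the leading constant at size four.

The lower bounds use covariances that vary freely between subjects, as the cumulative bound (1) permits. They do not cover a common covariance matrix, which can be learned from the data. Unlike ARM, our procedure uses the constants in Conditions 1 and 2. We have not optimized the dependence on $\tau$.

## Appendix: Proofs of the theorems

In the proof of Theorem 1, $\lesssim$ hides absolute constants. Afterwards the constants may depend on $\tau$.

Let $u$ be the first coordinate vector of $\mathbb R^q$, let $\partial$ denote differentiation along $u$, and let $\phi_V$ be the $N(0,V)$ density. Note that $\int(\partial\phi_V)^2/\phi_V=\|u\|_V^2$. For functions $g_v$, positive functions $p_v$ and a finite measure $\nu$, the Cauchy–Schwarz inequality gives

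$$\int\frac{(\int g_v\,d\nu)^2}{\int p_v\,d\nu}\,dy\le\iint\frac{g_v^2}{p_v}\,dy\,d\nu.\tag{5}$$

Let $\pi$ be a nonzero finite measure on pairs $(z,V)$ with $z\in\{-1,0,1\}$ and $I\le V\le\kappa I$. Define

$$p=\int\phi_V\,d\pi,\qquad g=\int z\,\partial\phi_V\,d\pi,$$

$$A=\int\|u\|_V^2\,d\pi,\qquad B=\int(1-z)^2\|u\|_V^2\,d\pi,\qquad J=\int g^2/p.$$

The first lemma is an Assouad-type reduction (see Tsybakov, 2009).

**Lemma 1.** (a) If $(C,D)$ is attainable, then $C\ge1$ and $A\le4(1+C)B+128DJ$.

(b) Suppose $\pi$ is a probability measure with $z\equiv1$. Let $d=\lfloor\log_2K\rfloor\le m$ and $N=\lfloor m/d\rfloor$. Every procedure has risk at least $dA\min(N\tau,1/J)/8$ in some problem satisfying Conditions 1–3 with $\min_kR_k=0$.

*Proof.* The quantities $A,B,J$ are homogeneous of degree one in $\pi$, so we may assume that $\pi$ is a probability measure. Form $d=\lfloor\log_2K\rfloor$ groups of $N$ subjects, and let $j(i)$ be the group of subject $i$. Index the candidates by $\omega\in\{-1,1\}^d$, repeating one if necessary. Candidate $\omega$ forecasts $\epsilon\omega_{j(i)}u$ and reports the covariance $\eta_2I$.

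Draw $\omega$ uniformly, draw the pairs $(z_i,V_i)$ independently from $\pi$, and put $\mu_i=\epsilon\omega_{j(i)}z_iu$. We let the predictors record the subject and the visit, so these means define a regression function. Every realization satisfies Conditions 1–3 if $4\epsilon^2\le\tau$. Extra coordinates with mean zero and independent $N(0,1)$ errors may be appended, since they carry no information and add a nonnegative loss.

Given $\omega$, the responses are independent, and those in group $j$ have density $p_{\epsilon\omega_j}$, where $p_t(y)=\int\phi_V(y-tzu)\,d\pi$. Put $h^2=\int(\sqrt{p_\epsilon}-\sqrt{p_{-\epsilon}})^2$ and suppose $Nh^2\le1/4$. The laws of the past data given $\omega_{j(i)}=1$ and given $\omega_{j(i)}=-1$ then have total variation distance at most $1/2$.

The matrix $V_i$ is independent of $(\widehat\mu_i,\omega)$. Also, for every $x$,

$$\int\{\|x-\epsilon u\|_V^2+\|x+\epsilon u\|_V^2\}\,d\pi\ge2\epsilon^2A.$$

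It follows that

$$E\|\widehat\mu_i-\epsilon\omega_{j(i)}u\|_{V_i}^2\ge\epsilon^2A/2,\qquad E\|\mu_i-\epsilon\omega_{j(i)}u\|_{V_i}^2=\epsilon^2B.\tag{6}$$

For (b), $p_t$ is a translate of $p$, so $h\le2\epsilon\|\partial\sqrt p\|_2=\epsilon\sqrt J$. Take $\epsilon^2=\min\{\tau,1/(NJ)\}/4$ and sum (6) over the $Nd$ subjects. Any remaining subjects are given zero means and zero forecasts.

For (a), take $m=Nd$. By (6), $E\|\widehat\mu_i-\mu_i\|_{V_i}^2\ge\epsilon^2(A/4-B)$. Average (2) over the random problem and use $\log K\le2d$ to get

$$A/4\le(1+C)B+2D/(N\epsilon^2).\tag{7}$$

For $|t|\le1$ and $x=t^2z^2\|u\|_V^2\le t^2$, direct calculation gives

$$\int\frac{\{\phi_V(y-tzu)-\phi_V(y)+tz\,\partial\phi_V(y)\}^2}{\phi_V(y)}\,dy=e^x-1-x\le t^4.$$

By (5), $\int(p_t-p+tg)^2/p\le t^4$. Since $(\sqrt{p_t}-\sqrt p)^2\le(p_t-p)^2/p$, we obtain $h\le2\epsilon\sqrt J+2\epsilon^2$. For any $J'>J$, the choice $N=\lfloor1/(16\epsilon^2J')\rfloor$ therefore satisfies $Nh^2\le1/4$ for small $\epsilon$. Letting $\epsilon\to0$ and then $J'\downarrow J$ in (7) proves the inequality.

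Finally, let all forecasts be zero, $V_i=I$, and $\mu_i=\pm\epsilon u$ with independent fair signs. Every procedure has average risk at least $m\epsilon^2=R_k$. Letting $m\to\infty$ gives $C\ge1$. □

For the next lemma, let $q\le4$, let $\theta$ be uniform on the unit sphere of $\mathbb R^q$, and put

$$V_\theta=\theta\theta^T+\kappa(I-\theta\theta^T),\qquad S=\{\theta_1^2+\kappa(1-\theta_1^2)\}^{1/2}\in[1,\sigma].$$

For $0<r\le\sigma$, define

$$F_r=E[\phi_{S^2I};S\le r],\qquad\Gamma(r)=E[S^{-3/2};S\le r],\qquad\Lambda(r)=E[S^{-2};S>r].$$

**Lemma 2.** (a) $E\phi_{V_\theta}=F_\sigma$ and $E\|u\|^2_{V_\theta}\ge1/q$.

(b) For $\max(1,r)\le\ell\le\sigma$, there is a probability measure $\nu_{r,\ell}$ on matrices with $I\le V\le\kappa I$ and $\|u\|_V^2=\ell^{-2}$ whose mixture density $\bar p=\int\phi_V\,d\nu_{r,\ell}$ satisfies

$$\int(\partial F_r)^2/\bar p\le\ell\,\Gamma(r)^2.$$

(c) If $q\le2$, both $\Gamma(r)$ and $\Lambda(r)$ are $\lesssim\sigma^{1-q}$. If $q=3$, then $\Gamma(r)\lesssim r^{1/2}/\kappa$ and $\Lambda(r)\lesssim\kappa^{-1}\log(2\sigma/r)$. If $q=4$, then $\Lambda(r)\lesssim1/\kappa$.

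*Proof.* (a) For each fixed vector $x$, rotation invariance shows that $x^TV_\theta x$ has the law of $|x|^2S^2$. The two mixtures therefore have the same characteristic function. Also $\|u\|_{V_\theta}^2\ge\theta_1^2$, which has mean $1/q$.

(b) If $\Gamma(r)=0$, then $F_r=0$ and we use the point mass at $\ell^2I$. Otherwise, reweight the law of $S$ by $S^{-3/2}1\{S\le r\}/\Gamma(r)$. Let $\nu_{r,\ell}$ be the resulting law of

$$U_S=\operatorname{diag}(\ell^2,S^2,\dots,S^2).$$

For $S\le\ell$ we have $\phi_{S^2I}\le(\ell/S)\phi_{U_S}$, and so $\int(\partial\phi_{S^2I})^2/\phi_{U_S}\le\ell/S^3$. By (5),

$$\int(\partial F_r)^2/\bar p\le E[\Gamma(r)S^{3/2}\,\ell S^{-3};S\le r]=\ell\,\Gamma(r)^2.$$

(c) For $q\ge2$, the variable $1-\theta_1^2$ has the $\mathrm{Beta}((q-1)/2,1/2)$ law, which is stochastically larger than $\mathrm{Beta}((q-1)/2,1)$. Hence $P(S\le s)\le(s/\sigma)^{q-1}$, and this is trivial for $q=1$. Splitting into the ranges $2^j\le S<2^{j+1}$, $j\ge0$, gives

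$$\Gamma(r)\lesssim\sigma^{1-q}\sum_{j\ge0:\,2^j\le r}2^{j(q-5/2)},\qquad\Lambda(r)\lesssim\sigma^{1-q}\sum_{j\ge0:\,r/2<2^j\le\sigma}2^{j(q-3)}.$$

The stated bounds follow. □

**Proof of Theorem 1.** The class of problems increases with $q$. It suffices to treat $q\le3$ for the bound on $D$, and $q\le4$ for the bound on $C$.

*The bound on $D$.* Let $1\le\ell\le\sigma$ and $w=\min(1,\sigma^{q-1}\ell^{-3/2})$. Take $z\equiv1$, and let the measure on $V$ be $w\,\mathrm{Law}(V_\theta)+\nu_{\ell,\ell}$. For $q=1$ this is the two-variance mixture of Chierichetti *et al.* (2014), with the scaling of Liang and Yuan (2020).

By Lemma 2(a), $p=wF_\ell+p'$, where $p'=w(F_\sigma-F_\ell)+\bar p$. The function $p'$ is a Gaussian mixture of mass at most two whose components have $\|u\|_V^2\le\ell^{-2}$. Since $p\ge p'\ge\bar p$, inequality (5) and Lemma 2(b) give

$$J\le2w^2\ell\,\Gamma(\ell)^2+4\ell^{-2}.$$

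By Lemma 2(c), the first term is $\lesssim\ell^{-2}$ if $q\le2$, and $\lesssim\ell^2/\kappa^2\le\ell^{-2}$ if $q=3$. Thus

$$A\ge w/q,\qquad B=0,\qquad J\lesssim\ell^{-2}.\tag{8}$$

With $\ell=\sigma$, Lemma 1(a) gives $D\gtrsim w\kappa=D_q$. Because $z\equiv1$, this uses (2) only in problems with an exact candidate.

*The bound on $C$.* For arbitrary $w>0$ and $0<r\le\sigma$, let $\pi$ be the sum of three measures:

- $w\,\mathrm{Law}(V_\theta)$, with $z=1$;
- $w\,\mathrm{Law}(S^2I)$ restricted to $S>r$, with $z=-1$;
- $\nu_{r,\sigma}$, with $z=0$.

Lemma 2(a) gives $g=w\,\partial F_\sigma-w\,\partial(F_\sigma-F_r)=w\,\partial F_r$. Therefore

$$A\ge w/q,\qquad B=4w\Lambda(r)+1/\kappa,\qquad J\le w^2\sigma\,\Gamma(r)^2.$$

Apply Lemma 1(a), divide by $w$, and take the infimum over $w$. The result is

$$1\lesssim C\Lambda(r)+\Gamma(r)(CD/\sigma)^{1/2}.\tag{9}$$

At $r=1/2$ we have $\Gamma(r)=0$. By Lemma 2(c), this gives $C\gtrsim\sigma^{q-1}$ for $q\le2$, $C\gtrsim\kappa/\log(4\sigma)$ for $q=3$, and $C\gtrsim\kappa$ for $q=4$.

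For $q\le2$, also take $r=\sigma$. Then $\Lambda(r)=0$, and (9) gives $CD\gtrsim\sigma^{2q-1}$.

For $q=3$, also take $r=\sigma/(1+D/\kappa)$. Then $Dr\le\sigma^3$, and (9) gives

$$1\lesssim(C/\kappa)\log(2+2D/\kappa)+(C/\kappa)^{1/2}.$$

Hence $C\gtrsim\kappa/\log(2+2D/\kappa)$. Together these bounds prove $C\gtrsim C_q(D)$ in every case. □

Two further lemmas are needed for the upper bounds. The first is the standard telescoping argument for exponential weights (see Yang, 2004; Juditsky *et al.*, 2008). Write $x_{k,i}=\|\mu_{k,i}-\mu_i\|_{V_i}^2$, and let $E_i$ denote expectation given the subjects before $i$.

**Lemma 3.** Assume Condition 1 and fix $j$. Suppose that $0<\gamma\le1$ and, for all $k$ and $i$,

$$\log E_i\exp(Q_{j,i}-Q_{k,i})\le-\gamma x_{k,i}+\gamma'x_{j,i}+\zeta.$$

Then $R(\widehat\mu)\le(1+\tau)\gamma^{-1}(\gamma'R_j+\log K+m\zeta)$.

*Proof.* By the definition of the weights,

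$$\prod_i\sum_kW_{k,i}e^{Q_{j,i}-Q_{k,i}}=\frac1K\sum_ke^{\sum_i(Q_{j,i}-Q_{k,i})}\ge\frac1K.$$

Take logarithms and apply Jensen's inequality conditionally to each term. This gives

$$-\log K\le\sum_iE\log\sum_kW_{k,i}e^{-\gamma x_{k,i}}+\gamma'R_j+m\zeta.$$

For $0\le x\le\tau$ we have $e^{-x}\le1-x/(1+\tau)$. The $i$-th logarithm is therefore at most $-\gamma(1+\tau)^{-1}\sum_kW_{k,i}x_{k,i}$. Convexity of the squared norm finishes the proof. □

**Lemma 4.** Let $e\sim N(0,V)$ have dimension at most $q\le3$, with $I\le V\le T\kappa I$. Suppose $\|a\|_V^2\le\tau$, $\|b\|_V^2\le\tau$ and $|a-b|^2\le3T$. Let $\rho$ be as in (3), and put

$$\psi=\int_0^{r^{-2}}(1+t\kappa)^{-(q-1)/2}\,dt\le1.$$

There are constants $\lambda,c\in(0,1]$ and $c'$, depending only on $\tau$, such that

$$\log Ee^{-\lambda\{\rho(e-a)-\rho(e-b)\}}\le-c\alpha\psi\|a\|_V^2+c'(\alpha+\beta\sigma)\|b\|_V^2+\beta^21\{\beta\sigma>1\}.$$

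If $q=1$ and $b=0$, the bound $-c\alpha\psi\|a\|_V^2+\beta^2$ holds without any upper bound on $V$.

*Proof.* By rotation, assume $V=\operatorname{diag}(s_1^2,s_2^2,\dots)$ with $s_1\ge s_2\ge\dots\ge1$. Put $\Delta(a)=E\rho(e-a)-E\rho(e)$. The standard integral formulas for the logarithm and the square root give

$$\rho(x)=\int_0^\infty(1-e^{-t|x|^2/2})\{\alpha e^{-tr^2/2}+\beta(2\pi t)^{-1/2}\}\frac{dt}t.$$

Moreover,

$$Ee^{-t|e-a|^2/2}=e^{-y/2}\prod_l(1+ts_l^2)^{-1/2},\qquad y=\sum_j\frac{ta_j^2}{1+ts_j^2}\le\|a\|_V^2\le\tau.$$

Since $y/(2+\tau)\le1-e^{-y/2}\le y/2$, we obtain

$$\Delta(a)\asymp\sum_ja_j^2\int_0^\infty\frac{\alpha e^{-tr^2/2}+\beta t^{-1/2}}{(1+ts_j^2)\prod_l(1+ts_l^2)^{1/2}}\,dt.\tag{10}$$

We draw three consequences, each of which also holds for $b$. First, keep only $l=j$ in the product. The integral is then at most $2\alpha/s_j^2+2\beta/s_j$, so

$$\Delta(a)\lesssim(\alpha+\beta\sigma)\|a\|_V^2.\tag{11}$$

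Second, keep only the $\beta$ term and the range $t\le s_1^{-2}$. This gives

$$\Delta(a)\gtrsim\beta|a|^2/s_1.\tag{12}$$

Third, keep only the $\alpha$ term and the range $t\le(rs_j)^{-2}$. On this range the integrand is $\gtrsim\alpha(1+t\kappa)^{-(q-1)/2}$. That function is nonincreasing and $s_j\ge1$, so its integral over the range is at least $\alpha\psi/s_j^2$. Thus

$$\Delta(a)\gtrsim\alpha\psi\|a\|_V^2.\tag{13}$$

Now let $U=\rho(e-a)-\rho(e-b)$, so that $EU=\Delta(a)-\Delta(b)$. The function $\rho$ is 2-Lipschitz, and hence $|U|\le2\sqrt{3T}$. For $x\ne0$,

$$|\nabla\rho(x)|^2\le\frac{8\alpha^2}{r^2+x_1^2}+2\beta^2.$$

The first coordinate of $e$ has density at most $(\sqrt{2\pi}s_1)^{-1}$. For every fixed $v$, it follows that $E|\nabla\rho(e-v)|^2\le11\beta/s_1+2\beta^2$. Integrating along the segment from $a$ to $b$ gives

$$EU^2\le|a-b|^2(11\beta/s_1+2\beta^2).$$

If $\beta\sigma\le1$, then $\beta^2\le\sqrt T\beta/s_1$. By (12), there is therefore a constant $c_1$, depending only on $\tau$, with

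$$EU^2\le c_1\{\Delta(a)+\Delta(b)\}+6T\beta^21\{\beta\sigma>1\}.$$

Take $\lambda=\min\{(12T)^{-1/2},(2c_1)^{-1}\}$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

$$\log Ee^{-\lambda U}\le-\tfrac\lambda2\Delta(a)+\tfrac{3\lambda}2\Delta(b)+\beta^21\{\beta\sigma>1\}.$$

Now apply (11) and (13).

For the last assertion, $\Delta(0)=0$ makes (11) unnecessary. When $q=1$, neither (12) nor (13) uses an upper bound on $V$. The bound on $EU^2$ does not use it either, once the indicator is replaced by one. □

**Proof of Theorem 2.** First let $q\le3$, and consider one block with true covariance $V$. Condition 2 gives $\Sigma_0\le V\le\kappa\Sigma_0$. By Condition 1, every difference $\delta$ of forecasts satisfies $\delta\delta^T\le4\tau V$. Hence $\Sigma\le V\le T\kappa\Sigma$.

By maximality of the volume and Cramer's rule, $\delta$ is a linear combination of the $\delta_l$ with coefficients in $[-1,1]$, as in the classical construction of an Auerbach basis. Therefore $\delta\delta^T\le3\sum_l\delta_l\delta_l^T\le3T\Sigma$. After multiplication by $\Sigma^{-1/2}$, the errors $a,b$ of any two forecasts satisfy the assumptions of Lemma 4.

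The blocks are independent given the past, so their logarithmic moment bounds add. If $\beta\sigma\le1$, Lemma 3 applies with $\zeta=0$ and gives

$$R(\widehat\mu)\lesssim\frac{\alpha+\beta\sigma}{\alpha\psi}\min_kR_k+\frac{\log K}{\alpha\psi}.\tag{14}$$

For $q\le2$, we have $r=1$ and $\psi\gtrsim\sigma^{1-q}$. The assumption $D\ge D_q$ gives $\alpha\le\sigma^{-1/2}$, so $\beta\sigma\le1$. The coefficient of $\log K$ in (14) is $\lesssim\sigma^{q-1}/\alpha\le D$. The leading coefficient is $\lesssim(1+\alpha\sigma)\sigma^{q-1}\le2C_q(D)$.

For $q=3$, we have $\alpha^{-1}=\min(\sigma,D/\kappa)\ge1$, $r\ge1$ and $\beta\sigma=\alpha\le1$. Also $\psi=\kappa^{-1}\log(1+\alpha^{-2})$. The leading coefficient is $2/\psi\lesssim C_3(D)$, and $1/(\alpha\psi)\lesssim D$.

Finally, consider (4), for any $q$. In coordinates where $\widehat V_{1,i}=\eta_2I$, we have $I\le V_i\le\kappa I$ and $Q_{k,i}=|Y_i-\mu_{k,i}|^2/(8\kappa)$. With $a=\mu_{k,i}-\mu_i$ and $b=\mu_{j,i}-\mu_i$,

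$$\log E_ie^{Q_{j,i}-Q_{k,i}}=\frac{|b|^2-|a|^2}{8\kappa}+\frac{(a-b)^TV_i(a-b)}{32\kappa^2}\le\frac{3|b|^2-|a|^2}{16\kappa}\le\frac{3x_{j,i}}{16}-\frac{x_{k,i}}{16\kappa}.$$

Lemma 3 yields

$$R(\widehat\mu)\le(1+\tau)\kappa\Big(3\min_kR_k+16\log K\Big),\tag{15}$$

which proves the case $q\ge4$. □

**Proof of Theorem 3.** Put $M=m/\log_2K\ge1$.

For the lower bound, use the construction in (8) with $q=\min(n,3)$ and $\ell=H^{1/2}$. Its total mass lies between one and two, so normalizing changes only constants. In Lemma 1(b), $N\ge M/2\ge H/2$. Therefore

$$\mathcal R\gtrsim wH\log K=\min\{H,\sigma^{q-1}H^{1/4}\}\log K.$$

For $n\ge3$ this minimum equals $H$, as does the one in the theorem.

For the upper bound, the weights based on (4) give risk $\lesssim\kappa\log K$ by (15). They also give risk at most $\tau m$ by convexity. Hence $\mathcal R\lesssim H\log K$.

If $n\le2$, we can instead use (3) with one block, $r=1$ and $\alpha=H^{-1/4}$. Apply Lemmas 3 and 4 with $j$ the exact candidate. If $H=\kappa$, then $\beta\sigma=1$ and $\zeta=0$. Otherwise $H=M$ and $m\zeta\le m\beta^2=\log_2K$. In both cases $\mathcal R\lesssim\sigma^{n-1}H^{1/4}\log K$.

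Now drop Condition 2. The lower bounds follow by restricting to the class with $\kappa=M^2$. For $n\ge2$, the bound $\tau m$ matches.

For $n=1$, run the algorithm with $\Sigma_0=0$, $r=1$ and $\alpha=M^{-1/4}$. Skip any subject on whom all forecasts agree, since the loss there is zero. For the other subjects, $0<\Sigma\le V_i$, and the rescaled forecast errors satisfy $|a-b|^2\le T$. The last assertion of Lemma 4, together with Lemma 3, gives

$$\mathcal R\lesssim\alpha^{-1}(\log K+m\alpha^4)\lesssim m^{1/4}(\log K)^{3/4}.\qquad\square$$

## References

1. Chierichetti, F., Dasgupta, A., Kumar, R., and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.
2. Compton, S., and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:2312.02417.
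3. Dalalyan, A. S., and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *The Annals of Statistics*, **40**, 2327-2355.
4. Daniels, M. J., and Zhao, Y. D. (2003). Modelling the random effects covariance matrix in longitudinal data. *Statistics in Medicine*, **22**, 1631-1647.
5. Devroye, L., Lattanzi, S., Lugosi, G., and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **59**, 1-20.
6. Diakonikolas, I., Kane, D. M., Liu, S., and Pittas, T. (2025). Entangled mean estimation in high-dimensions. arXiv:2501.05425.
7. Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. *The Annals of Statistics*, **36**, 2183-2206.
8. Liang, K. Y., and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, **73**, 13-22.
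9. Liang, Y., and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. In *Proceedings of the Conference on Learning Theory*. arXiv:2007.05557.
10. Liu, S., and Yang, Y. (2012). Combining models in longitudinal data analysis. *Annals of the Institute of Statistical Mathematics*, **64**, 233-254.
11. Pensia, A., Jog, V., and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. *Information and Inference*, **11**, 959-1036.
12. Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303-313. Springer, Heidelberg.
13. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
14. Wei, X., and Yang, Y. (2012). Robust forecast combinations. *Journal of Econometrics*, **166**, 224-236.
15. Yang, Y. (2001). Adaptive regression by mixing. *Journal of the American Statistical Association*, **96**, 574-588.
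16. Yang, Y. (2004). Combining forecasting procedures: some theoretical results. *Econometric Theory*, **20**, 176-222.
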